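# A Short Proof of Chen's Theorem on the Best Convergence Rates of Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $R^m$ in the class $C_{k\alpha}$, whose members have $k$-th order partial derivatives bounded by $\alpha$. Put $r_n=n^{-k/(2k+m)}$. Chen (1984) stated that no estimator of $f(0)$ has error $o(r_n)$ in probability for every $f\in C_{k\alpha}$. This note gives a short proof from Baire's theorem, one rescaled bump and the Cauchy–Schwarz inequality. The proof yields more: if, for every $f\in C_{k\alpha}$, the error is at most a given constant $a_n$ with probability tending to one, then $a_n/r_n\to\infty$. The same argument shows that no estimator has error $O(r_n)$ almost surely for every $f\in C_{k\alpha}$, which answers a question raised by Chen.

## § 1. The Main Result and Its Consequences

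Let $X_1,X_2,\dots$ be independent observations with a common density $f$ on $R^m$, and let $P_f$ be their joint law. An estimator $\gamma_n$ of $f(0)$ is a real Borel function of $X_1,\dots,X_n$.

Fix a positive integer $k$ and a number $\alpha>0$. A density belongs to $C_{k\alpha}$ if its partial derivatives up to order $k-1$ exist, those of order $k-1$ are absolutely continuous in each variable, and each one of order $k$ has supremum norm less than $\alpha$. We write

$$r_n=n^{-k/(2k+m)}$$

and ask for which constants $a_n$ one can achieve

$$\lim_{n\to\infty}P_f(|\gamma_n-f(0)|\le a_n)=1\quad\text{for each } f\in C_{k\alpha}. \tag{1}$$

The starting point of the subject is the following result of [1], which we shall not need.

**Theorem** (Farrell). *If the convergence in (1) is uniform over $C_{k\alpha}$, then $a_n/r_n\to\infty$.*

Removing uniformity from such a statement is not a formality. For integrated squared error, Brown, Low and Zhao [3] give estimators that beat the minimax rate at every fixed parameter. Chen [2] took up the question for $f(0)$. His Theorem 1 says that (1) alone implies $\liminf a_n/r_n>0$, and his main result is Theorem 2 below. We prove the first statement with Farrell's full conclusion, and the second is then a special case.

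**Theorem 1.** *If estimators $\gamma_n$ and constants $a_n$ satisfy (1), then $a_n/r_n\to\infty$.*

**Theorem 2** (Chen). *No sequence of estimators satisfies*

$$(\gamma_n-f(0))/r_n\xrightarrow{P_f}0\quad\text{for each } f\in C_{k\alpha}. \tag{2}$$

The proofs use only densities with continuous derivatives of order $k$, so the theorems remain true if $C_{k\alpha}$ is restricted to these. We note two consequences.

1. By Chebyshev's inequality and Theorem 2, the mean squared error cannot be $o(r_n^2)$ for every $f\in C_{k\alpha}$. A suitable kernel estimator has mean squared error $O(r_n^2)$ on this class (see [2, (7)]), and so satisfies (1) whenever $a_n/r_n\to\infty$. Thus the conclusion of Theorem 1 cannot be improved.

2. The error cannot be $o(r_n)$ almost surely for every $f\in C_{k\alpha}$. Chen asked whether $O(r_n)$ is possible, either at the origin or uniformly in $x$. Both questions have a negative answer by the next theorem, which is proved in the Appendix.

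**Theorem 3.** *No sequence of estimators satisfies $\gamma_n-f(0)=O(r_n)$ almost surely for each $f\in C_{k\alpha}$.*

The ingredients of the proof are old. The shrinking bump and the Cauchy–Schwarz comparison are Farrell's [1]. Chen [2] sorts the densities by the sample size from which the estimator is accurate, and his nested neighbourhoods amount to a category argument in the manner of Banach and Steinhaus [4]. Playing a vanishing error probability at one density against a bounded one at a neighbour is the idea of Le Cam's contiguity and of the constrained risk inequality of Brown and Low [5]. Lower bounds at a fixed distribution have also been obtained in other problems by superposing infinitely many perturbations; see [6, 7].

The simplification comes from two observations. First, the sets supplied by Baire's theorem need only be *dense* in a ball, because everything required of the alternative density is an open condition. We therefore need no series of perturbations and no continuity of the error probabilities in $f$. Second, probability $1/2$ suffices at the alternative, because the probability tends to one at the centre of the ball. The size of the bump is then unrestricted, which removes both the auxiliary function $C(\delta)$ and the diagonal argument of [2].

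## § 2. Proof of Theorem 1

Let $V$ be the Banach space of $k$ times continuously differentiable functions $u$ on $R^m$ that vanish for $|x|\ge1$ and satisfy $\int u=0$, with norm

$$\|u\|=\max_{|\beta|\le k}\ \sup_x|\partial^\beta u(x)|.$$

Let $g$ be the $N(0,\sigma^2I)$ density, with $\sigma$ so large that its derivatives of order $k$ are bounded by $\alpha/2$. Choose $b\in(0,\alpha/2)$ with $g\ge2b$ on $|x|\le1$, and put

$$\mathscr F=\{g+u:\ u\in V,\ \|u\|<b\}.$$

Each member of $\mathscr F$ is a positive density in $C_{k\alpha}$ and is at least $b$ on $|x|\le1$.

We use Baire's theorem in this form: if an open ball of a Banach space is a countable union of sets, then one of the sets is dense in some open ball contained in it.

**Lemma.** *Suppose $\mathscr F=\bigcup_{N\ge1}\mathscr F_N$. Then there are $N$ and $f\in\mathscr F$ with the following property. For each $M>0$ there is a constant $K$ such that, for all large $n$, some $f_n\in\mathscr F_N$ satisfies*

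$$2Mr_n<f_n(0)-f(0)<4Mr_n \tag{3}$$

*and, for every event $A$ determined by $X_1,\dots,X_n$,*

$$P_{f_n}(A)^2\le K\,P_f(A). \tag{4}$$

*Proof.* By Baire's theorem, some $\mathscr F_N$ is dense in a ball $\{f+u:u\in V,\ \|u\|<\varepsilon\}\subset\mathscr F$. Fix $\varphi\in V$ with $\|\varphi\|<\varepsilon$ and $\varphi(0)>0$. Given $M$, define $L>0$ by $L^k\varphi(0)=3M$, and set

$$h=Ln^{-1/(2k+m)},\qquad u(x)=h^k\varphi(x/h).$$

For large $n$ we have $h\le1$, so $u\in V$ and $\|u\|\le\|\varphi\|$. Also $u(0)=3Mr_n$ and $n\int u^2=L^{2k+m}\int\varphi^2$. Hence, with $C=1+L^{2k+m}\int\varphi^2$,

$$\|u\|<\varepsilon,\qquad 2Mr_n<u(0)<4Mr_n,\qquad n\int u^2<C.$$

These inequalities define an open subset of $V$, which we have just seen is nonempty. By density it contains some $u_n$ with $f_n=f+u_n\in\mathscr F_N$. This gives (3).

Since $\int u_n=0$ and $f\ge b$ wherever $u_n\ne0$,

$$\int\frac{f_n^2}{f}=1+\int\frac{u_n^2}{f}\le1+\frac{C}{bn}.$$

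The Cauchy–Schwarz inequality now gives (4):

$$P_{f_n}(A)^2=\Big(E_f\Big[1_A\prod_{i=1}^n\frac{f_n(X_i)}{f(X_i)}\Big]\Big)^2\le P_f(A)\Big(\int\frac{f_n^2}{f}\Big)^n\le e^{C/b}P_f(A).\qquad\blacksquare$$

Now assume (1). The sets

$$\mathscr F_N=\{p\in\mathscr F:\ P_p(|\gamma_n-p(0)|\le a_n)\ge1/2\ \text{ for all } n\ge N\}$$

cover $\mathscr F$. Take $N$ and $f$ from the Lemma, and fix $M>0$. If $n$ is large and $a_n\le Mr_n$, then by (3) the event $A=\{|\gamma_n-f_n(0)|\le a_n\}$ implies $|\gamma_n-f(0)|>a_n$. Since $f_n\in\mathscr F_N$, (4) yields

$$\tfrac14\le P_{f_n}(A)^2\le K\,P_f(|\gamma_n-f(0)|>a_n).$$

The right side tends to zero by (1), so $a_n\le Mr_n$ holds for only finitely many $n$. As $M$ is arbitrary, $a_n/r_n\to\infty$. $\blacksquare$

## § 3. Proof of Theorem 2

If (2) held, then (1) would hold with $a_n=r_n$, contrary to Theorem 1. $\blacksquare$

*Remark.* Any proof must apply (2) to uncountably many densities, as we do through Baire's theorem. Indeed, give positive prior mass to each member of a countable family. By Doob's consistency theorem [8], the posterior mode almost surely equals the true density for all large $n$, so (2) is attainable on that family. The deduction of Theorem 2 in [2, § 3] invokes (2) only for a countable list of densities, and for this reason appears incomplete as printed.

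## Appendix

We prove Theorem 3 by accumulating errors over widely separated sample sizes. Duchi and Haque [9] use this principle for time-uniform confidence bounds valid over a whole model; see also [10]. Those papers obtain an iterated-logarithm factor, which we do not pursue.

Suppose that $\gamma_n-f(0)=O(r_n)$ almost surely for each $f\in C_{k\alpha}$. Then $\sup_l|\gamma_l-f(0)|/r_l$ is almost surely finite for each such $f$, so the sets

$$\mathscr F_N=\{p\in\mathscr F:\ P_p(|\gamma_l-p(0)|\le Nr_l\ \text{ for all } l\ge1)\ge1/2\}$$

cover $\mathscr F$. Take $N$ and $f$ from the Lemma, apply it with $M=N$, and for large $n$ put

$$A_n=\{|\gamma_l-f_n(0)|\le Nr_l\ \text{ for } l=1,\dots,n\}.$$

We have $P_{f_n}(A_n)\ge1/2$, so $P_f(A_n)\ge1/(4K)$ by (4).

Fix a large $n$. By (3), $f_n(0)-f(0)>2Nr_n$, while $f_{n'}(0)\to f(0)$ as $n'\to\infty$. Hence $f_n(0)-f_{n'}(0)>2Nr_n$ for all sufficiently large $n'>n$. For such $n'$, the estimator $\gamma_n$ cannot lie within $Nr_n$ of both $f_n(0)$ and $f_{n'}(0)$, so $A_n\cap A_{n'}=\varnothing$.

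We may therefore choose $n_1<n_2<\cdots$ so that the events $A_{n_1},A_{n_2},\dots$ are pairwise disjoint. Each has $P_f$-probability at least $1/(4K)$, which is impossible. $\blacksquare$

## References

[1] Farrell, R. H., On the best obtainable asymptotic rates of convergence in estimation of a density function at a point, *Ann. Math. Statist.*, **43** (1972), 170–180.

[2] Chen Xiru, On the problem of best convergence rates of density estimates, *Chin. Ann. of Math.*, **5B** (2) (1984).

[3] Brown, L. D., Low, M. G. & Zhao, L. H., Superefficiency in nonparametric function estimation, *Ann. Statist.*, **25** (1997), 2607–2625.

[4] Banach, S. & Steinhaus, H., Sur le principe de la condensation de singularités, *Fund. Math.*, **9** (1927), 50–61.

[5] Brown, L. D. & Low, M. G., A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, **24** (1996), 2524–2535.

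[6] Birgé, L., On estimating a density using Hellinger distance and some other strange facts, *Probab. Theory Related Fields*, **71** (1986), 271–291.

[7] Antos, A. & Lugosi, G., Strong minimax lower bounds for learning, *Machine Learning*, **30** (1998), 31–56.

[8] Doob, J. L., Application of the theory of martingales, in *Le Calcul des Probabilités et ses Applications*, CNRS, Paris (1949), 23–27.

[9] Duchi, J. C. & Haque, S., An information-theoretic lower bound in time-uniform estimation, arXiv:2402.08794 (2024).

[10] Kirichenko, A. & Grünwald, P., Minimax rates without the fixed sample size assumption, arXiv:2006.11170 (2020).
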